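\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Optimal Decentralized Rounding for Online Price-Based Control of Distributed Energy Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately the online dual algorithm of Zhou, Dall'Anese and Chen can track optimal prices when $n$ distributed energy resources (DERs) have discrete setpoints. Under independent randomized rounding, the mean-square error caused by rounding is linear in the stepsize $\eps$. We design a local, asynchronous rounding rule that reduces it to order $\eps^2\min\{n,\ln(1/\eps)\}$, with the same price update and no extra communication. We then show that no decentralized rule does better. The upper and lower bounds agree up to an absolute constant in the stepsize, the number and granularity of the devices, their holding time, the condition number, the drift and the measurement error. After tuning the stepsize, the dependence on the squared drift improves from a cube root to a square root. With unbiased rounding, no measurement-based pricing rule improves this exponent.
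\end{abstract}

\section{Introduction}

Many controllable devices in a distribution grid, such as air conditioners and battery chargers, operate at only a few power levels. Zhou, Dall'Anese and Chen \cite{ZDC} coordinate them through prices. Each device solves a convex relaxation of its own problem and rounds the answer at random. The network operator measures the grid and takes a projected dual gradient step. The main theorem of \cite{ZDC} concerns the limiting mean-square distance between the resulting prices and the time-varying optimal ones.

Let $\eps$ be the stepsize, $\Delta$ the rounding variance, $e$ the squared drift of the optimal prices per slot, and $\rho$ the squared measurement error. Let $\sigma$ and $L$ be the strong concavity and smoothness constants of the dual function, and put $\kappa=L/\sigma$. For synchronous updates and $\rho=0$, the sharp general bound for such stochastic gradient methods \cite[Theorem~3]{CDH} has order
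\begin{equation}\label{eq:known}
\frac{\eps\Delta}{\sigma}+\frac{e}{\eps^2\sigma^2},\qquad \eps\le \frac1{2L}.
\end{equation}
The first term is the one found in \cite{ZDC}. The drift and measurement terms stated there need a correction; see Remark~\ref{rem:correction}. Since \eqref{eq:known} is tight for independent noise, further progress requires a different way of rounding.

In this paper we find the best way, up to a constant factor. Suppose that there are $n$ discrete devices and that setpoints are held for at most $H$ slots. Define
\begin{equation}\label{eq:E}
\lambda:=\eps LH,\qquad \ell:=\min\{n,\ln(1/\lambda)\},\qquad
\cE:=\eps^2H^2\kappa\Delta\,\ell+\frac{e}{\eps^2\sigma^2}+\frac{\rho}{\sigma^2}.
\end{equation}
For $\lambda\le1/144$, we give a rule whose limiting error is $O(\cE)$ (Theorem~\ref{thm:upper}). We also prove that every decentralized rule has worst-case error $\Omega(\cE)$ (Theorem~\ref{thm:lower}), even if the devices share randomness and see the whole past of the network. For $H=1$, the new rounding term is the one in \eqref{eq:known} multiplied by $\lambda\ell\le\lambda\ln(1/\lambda)$. This factor tends to zero with the stepsize, uniformly in the number of devices. Table~\ref{tab} compares the rules.

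The rule makes rounding errors cancel in two ways at once: over time within each device, and at random across devices. The logarithm comes from the projection of the prices onto the nonnegative orthant, which turns a rare coincidence of rounding errors into a lasting price offset.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|l|}
\hline
Rounding rule & Rounding term divided by $\eps^2\kappa\Delta$ & Reference\\ \hline
Independent rounding & $1/\lambda$ & \cite{ZDC,CDH}\\
Plain error diffusion & $n$ & Proposition~\ref{prop:ed}, Remark~\ref{rem:tight}; cf.\ \cite{SK}\\
Algorithm~\ref{alg} & $\min\{n,\ln(1/\lambda)\}$ & Theorem~\ref{thm:upper}\\
Any decentralized rule & at least $\min\{n,\ln(1/\lambda)\}$ & Theorem~\ref{thm:lower}\\ \hline
\end{tabular}
\caption{Worst-case orders for synchronous updates, where $\lambda=\eps L$.}\label{tab}
\end{table}

\subsection{Related Work}

\paragraph{Tracking under Noise and Drift}
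The bound \eqref{eq:known} is due to Cutler, Drusvyatskiy and Harchaoui \cite{CDH}. Its drift term is tight by Madden, Becker and Dall'Anese \cite{MBD}. For small drift, the best stepsize in \eqref{eq:known} gives an error of order $(\Delta^2e/\sigma^4)^{1/3}$.

\paragraph{Error Diffusion and Error Feedback}
Bernstein, Bouman and Le Boudec \cite{BBL} use error diffusion to bound the accumulated error of a DER. Bernstein and Dall'Anese \cite{BD} place it inside a real-time primal-dual controller. It is known that bounded accumulated errors can give a mean-square error quadratic in the stepsize. For a static problem without projection, the error-feedback analysis of Stich and Karimireddy \cite{SK} yields $O(\eps^2\kappa\Delta n)$ in our notation, and random reshuffling has a similar effect \cite{MKR}. That estimate improves on \eqref{eq:known} only for fewer than about $1/\lambda$ devices. We replace $n$ by at most a logarithm and prove that this is optimal.

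\paragraph{Dependent Rounding and Delays}
Unbiased rounding with bounded partial sums goes back to systematic and sequential sampling \cite{Madow,Chromy}; see \cite{NSW} for online level-set rounding. Our quantile step applies this idea to unequal gaps and holding times. Lemma~\ref{lem:delay} adapts the three-point inequality used for incremental aggregated gradient methods, as in \cite{FJ}.

\paragraph{Comparison with \cite{ZDC}}
We keep the price update and the information available to each device. We take the network sensitivity matrix to be constant in time, as in the voltage regulation application of \cite{ZDC}. Theorem~\ref{thm:upper} also uses a predictability condition, Assumption~\ref{as:pred}. This condition is automatic for the static problem of \cite[Theorem~2]{ZDC}, and Proposition~\ref{prop:ed} gives a quadratic bound without it. Under asynchrony, \cite{ZDC} tracks a reduced problem in which the waiting devices are frozen, whereas we track the full relaxed problem. The two targets coincide for $H=1$.

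Section~\ref{sec:model} sets up the model. Section~\ref{sec:alg} gives the algorithm and its tracking bound. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} concludes. The Appendix estimates the accumulated rounding error.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. Absolute values, inequalities and the positive part $[\,\cdot\,]_+$ act entrywise. The letter $C$ denotes absolute constants.

\section{System Model and Problem Formulation}\label{sec:model}

\subsection{Network Model}

The devices are grouped into blocks indexed by $i$. A block is a single device, or several devices that share a cost and update together. Its decision vector $x_i$ may contain real and reactive powers over a look-ahead window. The linearized network constraints at time $t=0,1,\dots$ are
\[
\sum_iG_ix_i+b^t=Gx+b^t\le0,\qquad b^t\in\R^m .
\]
If the blocks implement $z_t$, the operator observes $Gz_t+b^t+w_t$, where $w_t$ collects measurement and linearization errors.

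\subsection{Node \& Device Models}

Block $i$ has a nonempty, convex and compact relaxed set $\cX_i^t$, which includes its state constraints. It also has a continuous, $\sigma_c$-strongly convex cost $C_i^t$. We call $(\cX_i^t,C_i^t)$ its \emph{data}. Each block updates at time $0$, and its consecutive updates are at most $H$ slots apart. Its data and setpoints stay fixed between updates. Different blocks may follow different schedules.

Exactly $n\ge1$ scalar coordinates of $x$, indexed by $d$, must be rounded. These are the present powers of the discrete devices. Coordinate $d$ has a finite set of levels, and its relaxed value always lies in their convex hull. Let $\gamma_d$ be the largest gap between adjacent levels, and let $a_d$ be the corresponding column of $G$. Then
\begin{equation}\label{eq:Delta}
\Delta:=\frac14\sum_{d=1}^n\gamma_d^2\|a_d\|^2
\end{equation}
is the largest variance of $Gz_t$ under independent unbiased rounding between adjacent levels.

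\subsection{Problem Formulation}

Put $\cL_i^t(x,\mu):=C_i^t(x)+\mu^\top G_ix$. Let $x_i^t(\mu)$ be its minimizer over $\cX_i^t$ and $h_i^t(\mu)$ its minimum value. With a regularization parameter $\phi\ge0$, the dual function of the relaxed social-welfare problem and its gradient are
\[
h^t(\mu)=\sum_ih_i^t(\mu)+\mu^\top b^t-\frac\phi2\|\mu\|^2,\qquad
\nabla h^t(\mu)=\sum_iG_ix_i^t(\mu)+b^t-\phi\mu .
\]

\begin{assumption}\label{as:curv}
Every $h^t$ is $\sigma$-strongly concave on $\R^m_+$ with $\sigma>0$, and $L\ge\phi+\|\,|G|\,\|^2/\sigma_c$.
\end{assumption}

If $\phi>0$, one may take $\sigma=\phi$. The constant $L=\phi+\|G\|_F^2/\sigma_c$ used in \cite{ZDC} is admissible. Since $\nabla h^t$ is $L$-Lipschitz, $\sigma\le L$. Let $\mu_t^*$ be the maximizer of $h^t$ on $\R^m_+$.

\begin{assumption}\label{as:drift}
For all $t$, $\|\mu^*_{t+1}-\mu^*_t\|^2\le e$ and $\|w_t\|^2\le\rho$.
\end{assumption}

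The operator starts from $\mu_0\ge0$, with $\E\|\mu_0-\mu_0^*\|^2<\infty$, and uses the update of \cite{ZDC}:
\begin{equation}\label{eq:update}
\mu_{t+1}=\big[\mu_t+\eps(Gz_t+b^t+w_t-\phi\mu_t)\big]_+ .
\end{equation}
Block $i$ receives the incentive signal $-G_i^\top\mu_t$. The problem is to choose the discrete levels locally so that $\E\|\mu_t-\mu_t^*\|^2$ is as small as possible.

\section{Distributed Stochastic Dual Algorithm with Quantile Rounding}\label{sec:alg}

\subsection{Online Asynchronous Algorithm}

Assume $\lambda\le1/144$, and set
\begin{equation}\label{eq:TW}
T:=\Big\lfloor\frac1{144\eps L}\Big\rfloor\ge H,\qquad W:=2T,\qquad\text{so that}\quad \frac1{144}\le\eps LW\le\frac1{72}.
\end{equation}
A block with discrete coordinates divides time into its own \emph{frames}. During a frame it uses one price, and one random seed for each discrete coordinate. It also keeps a function $u_d$ on $[0,1)$. The value $u_d(\omega)$ is the rounding error that would have accumulated in this frame had the seed been $\omega$. At each update, the upper level goes to the seeds that are furthest behind. Algorithm~\ref{alg} gives the details.

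\begin{algorithm}[h]
\caption{Online Asynchronous Algorithm with Quantile Rounding}\label{alg}
\begin{algorithmic}
\STATE At time $t$, an updating block without discrete coordinates implements $x_i^t(\mu_t)$. Every other updating block performs [S1]--[S3].
\STATE {[S1]} Let $s$ be the start of the block's present frame. If $t=0$ or $t\ge s+T$, open a new frame: set $s=t$, store $G_i^\top\mu_s$, and for each discrete coordinate $d$ set $u_d\equiv0$ and draw a uniform seed $\omega_{d,s}\in[0,1)$.
\STATE {[S2]} Compute $x_i^t(\mu_s)$ and implement its continuous coordinates. Write each discrete coordinate as $p_d=p^-+\theta(p^+-p^-)$, with adjacent levels $p^-\le p^+$ and $\theta\in[0,1]$. Take $p^-=p^+$ if $p_d$ is a level.
\STATE {[S3]} Choose the set $\cS\subseteq[0,1)$ of measure $\theta$ on which $u_d$ is smallest, breaking ties from left to right. Let $f_d=p^+$ on $\cS$ and $f_d=p^-$ elsewhere. Implement $f_d(\omega_{d,s})$.
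\STATE {[S4]} Every discrete coordinate, whether or not it updated, sets $u_d\leftarrow u_d+f_d-p_d$.
\STATE {[S5]} The operator applies \eqref{eq:update}.
\end{algorithmic}
\end{algorithm}

The function $u_d$ is a step function that gains at most one breakpoint per update, so it can be stored exactly. A device needs neither its future data nor its next update time. Each frame has between $T$ and $T+H-1<W$ slots.

\begin{lemma}\label{lem:quantile}
At all times, $\int_0^1f_d=p_d$, $\int_0^1u_d=0$, and $\sup u_d-\inf u_d\le H\gamma_d$.
\end{lemma}
\begin{proof}
The two identities hold because $\cS$ has measure $\theta$. The inequality holds when a frame opens. Suppose that it holds at an update, and consider the at most $H$ slots until the next one. If $\omega,\omega'$ are both in $\cS$ or both outside it, then $u_d(\omega)-u_d(\omega')$ does not change. If $\omega\in\cS$ and $\omega'\notin\cS$, this difference starts in $[-H\gamma_d,0]$ and increases by an amount in $[0,H\gamma_d]$.
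\end{proof}

Let $(\cF_t)$ be a filtration to which the prices, the data, $b^t$ and the update times are adapted. The seeds $(\omega_{d,s})_d$ are $\cF_{s+1}$-measurable, and independent of each other and of $\cF_s$.

\begin{assumption}\label{as:pred}
If a block opens a frame at time $s$, its data and update times during that frame are $\cF_s$-measurable.
\end{assumption}

\begin{remark}
Assumption~\ref{as:pred} says that the data in a frame do not react to seeds drawn since it opened. It holds for arbitrary exogenous data and schedules, which can be included in $\cF_0$ without being known to the devices. It also allows a device to measure its state when a frame opens and to propagate that state with its relaxed setpoints during the frame. By Lemma~\ref{lem:quantile}, the actual and relaxed energies in the frame then differ by at most $H\gamma_d$. The assumption places no restriction on $b^t$, $w_t$, or the purely continuous blocks.
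\end{remark}

\subsection{Performance Analysis}

Let $\tau_i(t)\in(t-W,t]$ be the date of the price on which the setpoint of block $i$ at time $t$ is based. Define the rounding error $\xi_t$ and the gradient deviation $v_t$ by
\[
\xi_t:=Gz_t-\sum_iG_ix_i^t(\mu_{\tau_i(t)}),\qquad
v_t:=\sum_iG_i\big(x_i^t(\mu_{\tau_i(t)})-x_i^t(\mu_t^*)\big)-\phi(\mu_t-\mu_t^*).
\]
For the analysis we use the windows $I_k:=\{kW,\dots,(k+1)W-1\}$, which need not be aligned with any frames. Put
\[
U_k:=\sum_{t\in I_k}\xi_t,\qquad \Omega_k:=\max_{J}\Big|\sum_{t\in J}\xi_t\Big|\in\R^m_+,
\]
where the maximum is taken entrywise over all intervals $J\subseteq I_k$. Let $\cF_{-W}:=\cF_0$. The following estimate is proved in the Appendix.

\begin{lemma}\label{lem:noise}
Under Assumption~\ref{as:pred}, $\Omega_k$ is bounded, $\E[U_k\mid\cF_{(k-1)W}]=0$, and $\E\|\Omega_k\|^2\le768H^2\Delta\ell$.
\end{lemma}

Using the nonexpansiveness of the projection in every slot would lose the cancellation among the $\xi_t$. The next lemma treats a whole window of projections at once.

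\begin{lemma}\label{lem:proj}
Let real numbers satisfy $r_{t+1}=\theta_t(r_t+\eta_t)$ with $\theta_t\in[0,1]$ for $0\le t<W$. Put
\[
N:=\sum_{t=0}^{W-1}\eta_t,\qquad D:=\max_{0\le s\le t\le W}\Big|\sum_{s\le l<t}\eta_l\Big|,\qquad R:=\max_{0\le t\le W}|r_t-r_0| .
\]
Then $r_W^2+\frac12R^2\le r_0^2+2r_0N+6D^2$.
\end{lemma}
\begin{proof}
By symmetry, assume $r_0\ge0$. For $s\le t$, induction on $t$ shows that $r_t$ is a convex combination of $r_s+\sum_{s\le l<t}\eta_l$ and the sums $\sum_{j\le l<t}\eta_l$ with $s<j\le t$. Hence, for every $t$,
\begin{equation}\label{eq:three}
|r_W|\le\max\{|r_0+N|,D\},\qquad -D\le r_t\le r_0+D,\qquad |r_W|\le\max\{r_t+D,D\}.
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
r_W^2+[R-2D]_+^2\le(r_0+N)^2+D^2 .
\end{equation}
If $R\le2D$, this follows from the first inequality in \eqref{eq:three}. If $R>2D$, the second shows that $r_t=r_0-R$ for some $t$. Then
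\[
r_0+N\ge r_0-D=(r_t+D)+(R-2D).
\]
Both summands are nonnegative, so $(r_0+N)^2\ge(r_t+D)^2+(R-2D)^2$. The third inequality in \eqref{eq:three} now gives \eqref{eq:claim}. To finish, use $[R-2D]_+^2\ge R^2/2-4D^2$ and $N^2\le D^2$.
\end{proof}

The last lemma accounts for the use of old prices.

\begin{lemma}\label{lem:delay}
Let Assumption~\ref{as:curv} hold, and let $\bar\mu,M\in\R^m_+$ satisfy $|\mu_t-\bar\mu|\le M$ and $|\mu_{\tau_i(t)}-\bar\mu|\le M$ for all $i$. Then
\[
2\ip{\bar\mu-\mu_t^*}{v_t}\le-\sigma\|\bar\mu-\mu_t^*\|^2+L\|M\|^2-\|v_t\|^2/L .
\]
\end{lemma}
\begin{proof}
Drop the superscript $t$. Write $\mu^*=\mu_t^*$, $x_i'=x_i(\mu_{\tau_i(t)})$, $\bar x_i=x_i(\bar\mu)$ and $x_i^*=x_i(\mu^*)$. Strong convexity at the minimizers $x_i^*$ and $x_i'$ gives, respectively,
\begin{align*}
\cL_i(x_i',\mu^*)-h_i(\mu^*)&\ge\tfrac{\sigma_c}2\|x_i'-x_i^*\|^2,\\
\cL_i(x_i',\bar\mu)-h_i(\bar\mu)&\le\ip{G_i^\top(\bar\mu-\mu_{\tau_i(t)})}{x_i'-\bar x_i}-\tfrac{\sigma_c}2\|x_i'-\bar x_i\|^2
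\le\tfrac1{2\sigma_c}\big\||G_i|^\top M\big\|^2 .
\end{align*}
Subtract the first inequality from the second and sum over $i$. Then add the identity
\[
-\phi\ip{\bar\mu-\mu^*}{\mu_t}=\tfrac\phi2\big(\|\mu^*\|^2-\|\bar\mu\|^2+\|\bar\mu-\mu_t\|^2-\|\mu_t-\mu^*\|^2\big),
\]
and add $\ip{\bar\mu-\mu^*}{b}$ to both sides. With $Q:=\sigma_c\|x'-x^*\|^2+\phi\|\mu_t-\mu^*\|^2$, we obtain
\[
\ip{\bar\mu-\mu^*}{v_t+\nabla h(\mu^*)}\le h(\bar\mu)-h(\mu^*)+\tfrac L2\|M\|^2-\tfrac12Q .
\]
The Cauchy--Schwarz inequality gives $\|v_t\|^2\le(\|G\|^2/\sigma_c+\phi)Q\le LQ$. Strong concavity of $h$ completes the proof.
\end{proof}

We can now state the main tracking bound.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:curv}--\ref{as:pred} hold and let $\eps LH\le1/144$. Then, for every $t$, Algorithm~\ref{alg} satisfies
\[
\E\|\mu_t-\mu_t^*\|^2\le C\bigg(\exp\Big(-\frac{\eps\sigma t}4\Big)\E\|\mu_0-\mu_0^*\|^2
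+\eps^2H^2\kappa\Delta\min\Big\{n,\ln\frac1{\eps LH}\Big\}+\frac e{\eps^2\sigma^2}+\frac\rho{\sigma^2}\bigg).
\]
\end{theorem}
\begin{proof}
Put $\mu^*_{-1}:=\mu_0^*$ and
\[
r_t:=\mu_t-\mu_{t-1}^*,\qquad q_t:=\mu_{t-1}^*-\mu_t^*+\eps w_t,\qquad \nu:=\sqrt e+\eps\sqrt\rho,\qquad \alpha:=\eps\sigma W/4 .
\]
Then $\|q_t\|\le\nu$, and \eqref{eq:TW} gives $1/(576\kappa)\le\alpha\le1/288$.

\emph{Step 1: the projection.} The update and the optimality condition read
\[
\mu_{t+1}=[\mu_t+\eps\nabla h^t(\mu_t^*)+\eps(v_t+w_t+\xi_t)]_+,\qquad \mu_t^*=[\mu_t^*+\eps\nabla h^t(\mu_t^*)]_+ .
\]
The scalar positive part is nondecreasing and $1$-Lipschitz. So each entry of $r_{t+1}$ is the corresponding entry of $r_t+\eta_t$ times a number in $[0,1]$, where $\eta_t:=\eps v_t+q_t+\eps\xi_t$.

Let $R_k$ be the entrywise maximum of $|r_t-r_{kW}|$ over $kW\le t\le(k+1)W$. Put $R_{-1}:=0$ and $r_{-W}:=r_0$. Apply Lemma~\ref{lem:proj} to each entry on $I_k$. The vector of the numbers $D$ is at most $\sum_{t\in I_k}(\eps|v_t|+|q_t|)+\eps\Omega_k$. Summing over the entries therefore gives
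\begin{equation}\label{eq:step1}
\|r_{(k+1)W}\|^2+\tfrac12\|R_k\|^2\le\|r_{kW}\|^2+2\sum_{t\in I_k}\ip{r_{kW}}{\eta_t}
+18\Big(\eps^2W\sum_{t\in I_k}\|v_t\|^2+W^2\nu^2+\eps^2\|\Omega_k\|^2\Big).
\end{equation}

\emph{Step 2: the gradient terms.} For $t\in I_k$, Lemma~\ref{lem:delay} applies with
\[
\bar\mu=\mu_{kW},\qquad M=R_k+2R_{k-1}+\sum_{l\in I_{k-1}\cup I_k,\ l\ge0}|\mu^*_l-\mu^*_{l-1}| .
\]
The last sum has norm at most $2W\nu$, so $\|M\|^2\le9(\|R_k\|^2+\|R_{k-1}\|^2+W^2\nu^2)$. Also $\|r_{kW}-(\bar\mu-\mu_t^*)\|\le W\nu$, which implies
\[
\|\bar\mu-\mu_t^*\|^2\ge\tfrac12\|r_{kW}\|^2-W^2\nu^2,\qquad
2\ip{r_{kW}}{v_t}\le2\ip{\bar\mu-\mu_t^*}{v_t}+2LW^2\nu^2+\frac{\|v_t\|^2}{2L}.
\]
Combining these estimates and using $\sigma\le L$, we get
\begin{equation}\label{eq:step2}
2\ip{r_{kW}}{v_t}\le-\frac\sigma2\|r_{kW}\|^2+9L\big(\|R_k\|^2+\|R_{k-1}\|^2\big)+12LW^2\nu^2-\frac{\|v_t\|^2}{2L}.
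\end{equation}
Moreover, $2\sum_{t\in I_k}\ip{r_{kW}}{q_t}\le\alpha\|r_{kW}\|^2+W^2\nu^2/\alpha$. Insert this and \eqref{eq:step2} into \eqref{eq:step1}. By \eqref{eq:TW}, $9\eps LW\le1/8$ and $18\eps^2W\le\eps/(2L)$, so the terms in $\|v_t\|^2$ can be dropped. Since $12\eps LW+18\le1/\alpha$, we find
\begin{equation}\label{eq:path}
V_{k+1}\le(1-\alpha)\|r_{kW}\|^2+\tfrac18\|R_{k-1}\|^2+2\eps\ip{r_{kW}}{U_k}+\frac{2W^2\nu^2}\alpha+18\eps^2\|\Omega_k\|^2,
\end{equation}
where $V_k:=\|r_{kW}\|^2+\frac38\|R_{k-1}\|^2$. This inequality holds on every sample path, for any way of rounding.

\emph{Step 3: the rounding term.} Young's inequality gives
\[
2\eps\ip{r_{kW}}{U_k}\le2\eps\ip{r_{(k-1)W}}{U_k}+\tfrac18\|R_{k-1}\|^2+8\eps^2\|\Omega_k\|^2 .
\]
Each $V_k$ is integrable, by \eqref{eq:path} and the boundedness of $\Omega_k$. By Lemma~\ref{lem:noise}, the first term on the right has mean zero. Since $\frac14\le\frac38(1-\alpha)$, it follows that
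\[
\E V_{k+1}\le(1-\alpha)\E V_k+2W^2\nu^2/\alpha+26\cdot768\,\eps^2H^2\Delta\ell .
\]
Iterate, and use $W/\alpha=4/(\eps\sigma)$ and $1/\alpha\le576\kappa$, to obtain
\[
\E V_k\le(1-\alpha)^k\E\|r_0\|^2+\frac{32\nu^2}{\eps^2\sigma^2}+C\eps^2H^2\kappa\Delta\ell .
\]
For $t\in I_k$ we have
\[
\|\mu_t-\mu_t^*\|^2\le(\|r_{kW}\|+\|R_k\|+\nu)^2\le3V_k+8V_{k+1}+3\nu^2
\]
and $(1-\alpha)^k\le2\exp(-\eps\sigma t/4)$. The theorem follows from $\nu^2\le2e+2\eps^2\rho$ and $\eps\sigma\le1$.
\end{proof}

\begin{corollary}\label{cor:tuned}
Let $e,\Delta>0$ and suppose that $\lambda_0:=(\kappa eL^2H^2/\Delta)^{1/4}\le1/144$. Put $\ell_0:=\min\{n,\ln(1/\lambda_0)\}$ and choose $\eps=\lambda_0\ell_0^{-1/4}/(LH)$. Under Assumptions~\ref{as:curv}--\ref{as:pred},
\[
\limsup_{t\to\infty}\E\|\mu_t-\mu_t^*\|^2\le C\Big(\frac{H\sqrt{\kappa\ell_0\Delta e}}\sigma+\frac\rho{\sigma^2}\Big).
\]
\end{corollary}
\begin{proof}
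Since $1\le\ell_0\le\ln(1/\lambda_0)$, we have $\lambda\le\lambda_0$ and $\ell\le2\ell_0$. Both $\eps^2H^2\kappa\Delta\ell_0$ and $e/(\eps\sigma)^2$ equal $H\sqrt{\kappa\ell_0\Delta e}/\sigma$.
\end{proof}

Thus the rate $e^{1/3}$ obtained from \eqref{eq:known} becomes $e^{1/2}$ for a fixed number of devices, and $(e\ln(1/e))^{1/2}$ uniformly in that number.

Inequality \eqref{eq:path} also covers \emph{plain error diffusion}. Here every block uses the current price when it updates. Coordinate $d$ keeps its total past rounding error, and picks $p^+$ if this total is nonpositive and $p^-$ otherwise.

\begin{proposition}\label{prop:ed}
Let only Assumptions~\ref{as:curv}--\ref{as:drift} hold, and let $\eps LH\le1/144$. On every sample path, plain error diffusion satisfies
\[
\limsup_{t\to\infty}\|\mu_t-\mu_t^*\|^2\le C\Big(\eps^2H^2\kappa\Delta n+\frac e{\eps^2\sigma^2}+\frac\rho{\sigma^2}\Big).
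\]
\end{proposition}
\begin{proof}
The total error of coordinate $d$ stays in $[-H\gamma_d,H\gamma_d]$. Put $\Gamma:=2H\sqrt{n\Delta}$ and $\Xi_k:=\sum_{t<kW}\xi_t$. Then $\|\Xi_k\|\le\Gamma$ and $\|\Omega_k\|\le2\Gamma$. With $P_k:=2\eps\ip{r_{(k-1)W}}{\Xi_k}$, we have
\[
2\eps\ip{r_{kW}}{U_k}\le P_{k+1}-P_k+\tfrac18\|R_{k-1}\|^2+8\eps^2\Gamma^2 .
\]
By \eqref{eq:path}, the sequence $\tilde V_k:=V_k-P_k$ satisfies $\tilde V_{k+1}\le\tilde V_k-\alpha V_k+2W^2\nu^2/\alpha+80\eps^2\Gamma^2$. Since $\|r_{(k-1)W}\|^2\le4V_k$, we also have $|P_k|\le V_k/2+8\eps^2\Gamma^2$. Therefore
\[
\tilde V_{k+1}\le(1-\alpha/2)\tilde V_k+2W^2\nu^2/\alpha+84\eps^2\Gamma^2,\qquad V_k\le2\tilde V_k+16\eps^2\Gamma^2 .
\]
The proof ends as in Theorem~\ref{thm:upper}.
\end{proof}

\section{Limits of Achievable Performance}\label{sec:lower}

\subsection{Arbitrary Decentralized Rounding}

Call a rule \emph{decentralized} if the levels chosen by a block at an update time $t$ depend only on
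\begin{itemize}
\item its own data at time $t$;
\item the history of the entire system before $t$, and the price $\mu_t$;
\item random variables, possibly shared, that are independent of the exogenous data.
\end{itemize}
The rule may be biased and may know the distribution of the data. Purely continuous blocks respond to the current price, and the operator uses \eqref{eq:update}. All the algorithms in Table~\ref{tab} belong to this class.

\begin{theorem}\label{thm:lower}
Fix $L>\sigma>0$, $\Delta>0$, $e,\rho\ge0$, integers $n,H\ge1$, and $\eps>0$ with $\eps LH\le1/144$. There is a strictly feasible instance with these parameters, four network constraints, quadratic costs and exogenous random data, which satisfies Assumptions~\ref{as:curv}--\ref{as:pred} and on which every decentralized rule has
\[
\liminf_{t\to\infty}\E\|\mu_t-\mu_t^*\|^2\ge2^{-13}\eps^2H^2\kappa\Delta\ell+\frac e{\eps^2\sigma^2}+\frac\rho{\sigma^2}.
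\]
Consequently, the best worst-case limiting error among decentralized rules is $\Theta(\cE)$, and Algorithm~\ref{alg} attains this order.
\end{theorem}
\begin{proof}
\emph{Step 1: the instance.} Put
\[
n':=\min\{n,\lfloor\log_2(1/\lambda)\rfloor-2\},\qquad K:=2^{n'},\qquad a:=\sqrt{2\Delta/n'} .
\]
Since $\lambda\le1/144$, we have $n'\ge\ell/2$ and $K\le1/(4\lambda)$. Let $\phi=\sigma$ and $c=(c_1,c_1,-c_3,0)^\top$, where $c_1=\sqrt{L/8}$ and $c_3=\sqrt\sigma$ if $\kappa\ge4$, and $c_1=c_3=0$ otherwise. In both cases $\sigma+\|c\|^2<L$. Each of the following devices is a separate block.
\begin{itemize}
\item There are $n'$ devices with levels $\{0,1\}$, relaxed set $[0,1]$, column $a(1,-1,0,0)^\top$ and cost $\frac{\sigma_c}2(x-p_{d,t})^2$. They update at the multiples of $H$. At each update the $p_{d,t}$ are drawn afresh, independently and uniformly from $\{1/4,3/4\}$. The other $n-n'$ discrete devices have zero columns.
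\item One continuous device has set $[-A_t,A_t]$, column $\sqrt{\sigma_c}\,c$ and cost $\frac{\sigma_c}2x^2$.
\item One continuous reserve has set $[0,A_t]$, column $-(1,1,1,1)^\top$ and cost $\frac{\sigma_c}2x^2+A_tx$. Its only purpose is strict feasibility.
\end{itemize}
The continuous devices update in every slot. Equation \eqref{eq:Delta} holds. Since $\|G\|_F^2/\sigma_c=\|c\|^2+(4\Delta+4)/\sigma_c$, Assumption~\ref{as:curv} holds for large $\sigma_c$. With $B:=\sqrt e/(\eps\sigma)+\sqrt\rho/\sigma$, set
\[
\mu_t^*=(0,0,0,B+t\sqrt e)^\top,\qquad b^t=\sigma\mu_t^*-\sum_{d\le n'}a_dp_{d,t},\qquad w_t=(0,0,0,-\sqrt\rho)^\top,\qquad\mu_0=\mu_0^* .
\]
As long as the reserve is idle and the other continuous device is unsaturated, \eqref{eq:update} becomes
\begin{equation}\label{eq:hard}
\mu_{t+1}=\Big[\mu_t+\eps\big(\zeta_t(1,-1,0,0)^\top-cc^\top\mu_t-\sigma(\mu_t-\mu_t^*)+w_t\big)\Big]_+,\qquad \zeta_t:=a\sum_{d\le n'}(z_{d,t}-p_{d,t}).
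\end{equation}
Because $|\zeta_t|\le an'$, the solutions of \eqref{eq:hard} have a deterministic bound at each time, whatever the rule. Choose $A_t$ large enough that both conditions hold at all such prices and at $\mu_t^*$, and that $A_t>\sigma(B+t\sqrt e)$. Then \eqref{eq:hard} always holds and the instance is strictly feasible. Also $\nabla h^t(\mu_t^*)=0$, so $\mu_t^*$ is indeed the optimum. Assumptions~\ref{as:drift} and~\ref{as:pred} are immediate.

\emph{Step 2: drift and bias.} By induction, the fourth entry of \eqref{eq:hard} is never truncated, and
\begin{equation}\label{eq:fourth}
\mu_{t,4}-\mu^*_{t,4}=-B\big(1-(1-\eps\sigma)^t\big).
\end{equation}
Its square tends to $B^2\ge e/(\eps\sigma)^2+\rho/\sigma^2$.

\emph{Step 3: rounding errors sometimes align.} The value $\zeta_t$ is constant on each period $\{jH,\dots,(j+1)H-1\}$. Condition on the history before the period and on all the randomness of the rule. The error $z_{d,t}-p_{d,t}$ is then a function of $p_{d,t}$ alone. Its two possible values differ by at least $1/2$, because the levels are integers. Thus the largest and smallest possible values of $\zeta_t$ differ by at least $an'/2$. Each has conditional probability at least $1/K$. So, with conditional probability at least $1/K$, the period satisfies
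\begin{equation}\label{eq:bad}
|\zeta_t|\ge an'/4 .
\end{equation}
Among any $K$ consecutive periods, this happens at least once with probability at least $1-(1-1/K)^K\ge1/2$.

\emph{Step 4: the projection retains the error.} Let $S_t:=\mu_{t,1}+\mu_{t,2}$. From \eqref{eq:hard}, $[y]_+\ge y$ and $\mu_t\ge0$, we obtain
\[
S_{t+1}\ge(1-\eps L)S_t,\qquad \mu_{t+1,1}\ge\mu_{t,1}+\eps\zeta_t-\eps LS_t,\qquad \mu_{t+1,2}\ge\mu_{t,2}-\eps\zeta_t-\eps LS_t .
\]
The first inequality gives $S_t\le S_{(j+1)H}/(1-\lambda)$ throughout period $j$. Sum the second or the third over that period, according to the sign of $\zeta_{jH}$. This yields
\[
S_{(j+1)H}\ge\eps H|\zeta_{jH}|-\frac\lambda{1-\lambda}S_{(j+1)H},\qquad\text{that is,}\qquad S_{(j+1)H}\ge(1-\lambda)\eps H|\zeta_{jH}| .
\]
Let $t\ge KH$. If one of the last $K$ completed periods satisfies \eqref{eq:bad}, then $S_t\ge(1-\lambda)^{K+1}\eps Han'/4\ge\eps Han'/8$. By Step~3,
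\begin{equation}\label{eq:S}
\E S_t\ge\frac{\eps Han'}{16}\ge\frac{\eps H\sqrt{\Delta\ell}}{16}=:s_0 .
\end{equation}

\emph{Step 5: the condition number amplifies it.} If $\kappa<4$, then \eqref{eq:S} gives $\E[\mu_{t,1}^2+\mu_{t,2}^2]\ge s_0^2/2\ge\kappa s_0^2/32$. If $\kappa\ge4$, the third entry of \eqref{eq:hard} gives
\[
\mu_{t+1,3}\ge(1-2\eps\sigma)\mu_{t,3}+\eps c_1c_3S_t ,\qquad\text{hence}\qquad
\liminf_{t\to\infty}\E\mu_{t,3}\ge\frac{c_1c_3}{2\sigma}s_0=\sqrt{\frac\kappa{32}}\,s_0 .
\]
In either case, by Jensen's inequality, the first three entries contribute at least $\kappa s_0^2/32=2^{-13}\eps^2H^2\kappa\Delta\ell$ in the limit. Adding Step~2 proves the bound. The last assertion follows from Theorem~\ref{thm:upper}.
\end{proof}

\begin{remark}\label{rem:tight}
The factor $n$ in Proposition~\ref{prop:ed} is sharp. In the instance above, take $n'=n$ and $p_{d,t}\equiv1/2$. Under plain error diffusion the devices act in unison, so $|\zeta_t|=an/2$ in every period. Steps~4 and~5 with $K=1$ then give an error of order at least $\eps^2H^2\kappa\Delta n$. Similarly, for $n'=1$ the inequality \eqref{eq:bad} holds in every period for any choice of levels. Hence even centralized rounding with knowledge of the future can gain at most a factor of order $\ell$ over Algorithm~\ref{alg} in the worst case.
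\end{remark}

\begin{remark}\label{rem:correction}
Theorem~3 of \cite{ZDC} gives the limiting error as $(\eps^2\Delta+\eps^2\rho+e)/(2\eps\sigma-\eps^2L^2)$. For $H=1$ and small $\eps$, equation \eqref{eq:fourth} contradicts this, even as an upper bound, whenever $e>0$ or $\rho>0$. The proof there omits the cross terms in the squared norm of a sum. This explains why the last two terms of $\cE$ are larger than those stated in \cite{ZDC}. The static upper bound in \cite[Theorem~2]{ZDC} is not affected.
\end{remark}

\subsection{Arbitrary Price Updates}

We finally let the operator choose $\mu_t\ge0$ as any function, possibly randomized, of its past measurements. Call a causal rounding rule \emph{unbiased} if $\E z_t=p_t$ whenever the relaxed setpoints form a deterministic sequence $(p_t)$ that does not depend on the prices. Independent rounding is unbiased, and so is Algorithm~\ref{alg} by Lemma~\ref{lem:quantile}.

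\begin{theorem}\label{thm:any}
Let $H=n=1$, $\rho=0$, $L>\sigma>0$ and $0<e\le\Delta/\sigma^2$. There is a strictly feasible instance with exogenous random data, satisfying Assumptions~\ref{as:curv}--\ref{as:pred}, on which every such operator and every unbiased rule have
\[
\limsup_{t\to\infty}\E|\mu_t-\mu_t^*|^2\ge\frac3{64}\,\frac{\sqrt{\Delta e}}\sigma .
\]
\end{theorem}
\begin{proof}
Take $m=1$, $\phi=\sigma$ and $b^t=0$. The discrete device has levels $\{0,1\}$, column $a=2\sqrt\Delta$, relaxed set $[p_t,1]$ and cost $\frac{\sigma_c}2x^2$. Its relaxed response is $p_t$ at every nonnegative price. For strict feasibility, add a reserve with set $[0,2a]$, column $-1$ and cost $\frac{\sigma_c}2x^2+ax/\sigma$. Choose $\sigma_c$ large enough for Assumption~\ref{as:curv}. Then $\mu_t^*=ap_t/\sigma$.

Put $K:=\lceil(a/(2\sigma\sqrt e))^{1/2}\rceil$, so that $a/(2\sigma\sqrt e)\le K^2\le2a/(\sigma\sqrt e)$. With independent fair bits $\chi_k$, define
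\[
p_{2Kk+j}:=\chi_k\,\frac{\min\{j,2K-j\}}{2K^2},\qquad 0\le j<2K .
\]
The optimum moves by at most $a/(2\sigma K^2)\le\sqrt e$ per slot.

Fix all bits except $\chi_k$. Compare the runs with $\chi_k=0$ and $\chi_k=1$, using the same internal randomness. By causality they agree before time $2Kk$. By unbiasedness, the device is off during the next $K$ slots almost surely in the first run, and with probability at least $1-\sum_{j<K}j/(2K^2)\ge3/4$ in the second. On this event the operator sees the same measurements in both runs, and posts the same price at time $2Kk+K$. The two optima at that time differ by $g:=a/(2\sigma K)$, so the average of the two squared errors is at least $g^2/4$. Hence the expected squared error at that time is at least $3g^2/16\ge3\sqrt{\Delta e}/(64\sigma)$, for every $k$.
\end{proof}

\section{Conclusion}\label{sec:conc}

For the dual update of \cite{ZDC}, the optimal tracking error under decentralized rounding has the order $\cE$ in \eqref{eq:E}, and a local quantile rule attains it. For a fixed number of devices, the tuned error grows as the square root of the squared drift. With unbiased rounding, this exponent is optimal among all measurement-based price updates.

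The absolute constants in our upper bound are large and have not been optimized. For arbitrary price updates, a factor $\sqrt{\kappa\ell_0}$ remains between Corollary~\ref{cor:tuned} and Theorem~\ref{thm:any} when $H=1$. We also leave open whether the logarithmic bound can be reached without Assumption~\ref{as:pred}.

\begin{thebibliography}{99}
\bibitem{ZDC} X.~Zhou, E.~Dall'Anese and L.~Chen, ``Online stochastic optimization of networked distributed energy resources,'' arXiv:1711.09953.
\bibitem{CDH} J.~Cutler, D.~Drusvyatskiy and Z.~Harchaoui, ``Stochastic optimization under distributional drift,'' arXiv:2108.07356.
\bibitem{SK} S.~U. Stich and S.~P. Karimireddy, ``The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates,'' arXiv:1909.05350.
\bibitem{MBD} L.~Madden, S.~Becker and E.~Dall'Anese, ``Bounds for the tracking error of first-order online optimization methods,'' arXiv:2003.02400.
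\bibitem{BBL} A.~Bernstein, N.~J. Bouman and J.-Y. Le~Boudec, ``Real-time minimization of average error in the presence of uncertainty and convexification of feasible sets,'' arXiv:1612.07287.
\bibitem{BD} A.~Bernstein and E.~Dall'Anese, ``Real-time feedback-based optimization of distribution grids: A unified approach,'' arXiv:1711.01627.
\bibitem{MKR} K.~Mishchenko, A.~Khaled and P.~Richt\'arik, ``Random reshuffling: Simple analysis with vast improvements,'' in \emph{Advances in Neural Information Processing Systems}, 2020.
\bibitem{Madow} W.~G. Madow, ``On the theory of systematic sampling, II,'' \emph{Annals of Mathematical Statistics}, vol.~20, 1949.
\bibitem{Chromy} J.~R. Chromy, ``Sequential sample selection methods,'' in \emph{Proc. Survey Research Methods Section, American Statistical Association}, 1979.
\bibitem{NSW} J.~Naor, A.~Srinivasan and D.~Wajc, ``Online dependent rounding schemes for bipartite matchings, with applications,'' arXiv:2301.08680.
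\bibitem{FJ} H.~R. Feyzmahdavian and M.~Johansson, ``Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees,'' arXiv:2109.04522.
\end{thebibliography}

\appendix[Characterization of the Accumulated Rounding Error]

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Fix an interval $J\subseteq I_k$. Let $\chi_{s,d}$ indicate that the block of coordinate $d$ opens a frame at time $s$ and that this frame meets $I_k$. By Assumption~\ref{as:pred}, $\chi_{s,d}$ is $\cF_s$-measurable. Frames have at least $T$ and fewer than $W=2T$ slots. Hence $\sum_s\chi_{s,d}\le3$, and $\chi_{s,d}=0$ unless $(k-1)W<s<(k+1)W$.

Let $Y_{s,d}$ be the sum of the rounding errors of coordinate $d$ over the part of $J$ in that frame, with $Y_{s,d}=0$ if $\chi_{s,d}=0$. Then
\begin{equation}\label{eq:mart}
\sum_{t\in J}\xi_t=\sum_s\sum_da_dY_{s,d}.
\end{equation}
The frame uses the fixed price $\mu_s$. So, by Assumption~\ref{as:pred}, all the functions $u_d$ that occur in it are $\cF_s$-measurable. The variable $Y_{s,d}$ is a difference of two of these functions, evaluated at $\omega_{d,s}$, and is therefore $\cF_{s+1}$-measurable. Given $\cF_s$, the $Y_{s,d}$ are independent over $d$. By Lemma~\ref{lem:quantile}, each has conditional mean zero and lies in an interval of length $2H\gamma_d\chi_{s,d}$. Taking $J=I_k$ proves $\E[U_k\mid\cF_{(k-1)W}]=0$.

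It also follows that $|Y_{s,d}|\le2H\gamma_d\chi_{s,d}$. Thus $\Omega_k\le6H\sum_d\gamma_d|a_d|$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:nbound}
\|\Omega_k\|^2\le144H^2\Delta n .
\end{equation}

For the logarithmic bound, fix an entry $j$ and put $\beta_j:=3H^2\sum_d\gamma_d^2a_{d,j}^2$, so that $\sum_j\beta_j=12H^2\Delta$. We may assume $\beta_j>0$. Hoeffding's lemma states that a centered variable $Y$ with values in an interval of length $l$ satisfies $\E\exp(yY)\le\exp(y^2l^2/8)$ for all real $y$. Therefore
\[
\E\Big[\exp\Big(y\sum_da_{d,j}Y_{s,d}-\frac{y^2H^2}2\sum_d\chi_{s,d}\gamma_d^2a_{d,j}^2\Big)\,\Big|\,\cF_s\Big]\le1 .
\]
Condition successively on $s$, and use \eqref{eq:mart} and $\sum_s\chi_{s,d}\le3$. This shows that $X=\sum_{t\in J}\xi_{t,j}$ satisfies $\E\exp(yX)\le\exp(y^2\beta_j/2)$. The same holds for $X=H\xi_{t,j}$ with $t\in I_k$, because the error of coordinate $d$ in a single slot lies in an interval of length $\gamma_d$. Substituting $y=g/\sqrt{2\beta_j}$ and averaging over an independent standard Gaussian $g$, we obtain in both cases
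\begin{equation}\label{eq:psi}
\E\exp\big(X^2/(4\beta_j)\big)\le\E\exp(g^2/4)=\sqrt2 .
\end{equation}

Split $I_k$ into $K:=\lceil W/H\rceil$ consecutive cells of at most $H$ slots. Attach two variables to each cell: the sum of $\xi_{t,j}$ over all earlier cells, and the sum of $|\xi_{t,j}|$ over the cell itself. The first satisfies \eqref{eq:psi}. The second is at most the average of $|H\xi_{t,j}|$ over the cell, so it satisfies \eqref{eq:psi} by convexity. Let $Z$ be the largest absolute value of these $2K$ variables. By Jensen's inequality,
\[
\E Z^2\le4\beta_j\ln\E\exp\big(Z^2/(4\beta_j)\big)\le4\beta_j\ln(3K).
\]
Every sum of $\xi_{t,j}$ over an initial segment of $I_k$ has absolute value at most $2Z$, so $\Omega_{k,j}\le4Z$. By \eqref{eq:TW}, $3K\le6W/H\le1/\lambda$. Summing over $j$ gives
\[
\E\|\Omega_k\|^2\le64\ln(1/\lambda)\sum_j\beta_j=768H^2\Delta\ln(1/\lambda).
\]
Together with \eqref{eq:nbound}, this proves the lemma.
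\end{proof}

\end{document}
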